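\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\operatorname{\mathbf{Pr}}}
\newcommand{\feas}{\mathrm{Feas}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\title{Stochastic knapsack without the critical index:\\
A greedy approximation scheme for hypercontractive sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
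\maketitle

\begin{abstract}
In the stochastic knapsack problem, items have fixed profits and independent
random sizes. One looks for the most profitable set whose total size exceeds
the capacity with probability at most $p$. De (SODA 2018) proved that if the
sizes are non-negative and have kurtosis at most $c^4$, then in time
$n^{\tilde O(c^4/\epsilon^2)}$ one can obtain a $1-\epsilon$ fraction of the
optimal profit with overflow probability at most $p+\epsilon$, without
enlarging the knapsack. His proof combines the critical index, the
Berry--Esseen theorem, the Kolmogorov--Rogozin inequality and dynamic
programming.

We prove the same theorem, with the same running time, using none of these.
The algorithm guesses the most profitable items and adds further items in order
of expected size per unit of profit. The analysis consists of the exchange
argument for greedy knapsack, applied to each outcome of the sizes, and one
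Chernoff bound.
\end{abstract}

\section{Introduction}

A classical approximation scheme for the knapsack problem, due to
Sahni~\cite{Sahni}, guesses a few items of the optimal solution and completes
them greedily. This paper concerns the \emph{chance-constrained} version of
knapsack, in which sizes are random and the capacity may be exceeded with a
prescribed probability. Two issues appear to rule out such a simple algorithm.
\begin{enumerate}
\item The overflow probability of a set depends on the whole distribution of
its total size. A greedy rule sees only one number for each item.
\item The total size may be concentrated just below the capacity. A very small
increase in size can then raise the overflow probability from $0$ to $1$.
\end{enumerate}
For sizes of bounded kurtosis, De~\cite{De} overcame both issues by
approximating the distribution function of the total size, using tools from
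the study of halfspaces. We show that no such approximation is needed. If we
stop the greedy rule slightly early, the resulting set is, with high
probability, no larger than the optimal set \emph{on the same outcome of the
sizes}. The shape of the distribution and the position of the capacity then
play no role.

\subsection{Our results}

We use the definitions of~\cite{De}.

\begin{definition}
An instance of stochastic knapsack consists of independent non-negative random
sizes $\bX_1,\dots,\bX_n$, positive rational profits $v_1,\dots,v_n$, a
capacity $C$ and an overflow probability $p$. For $S\subseteq[n]$, write
$\bX(S)=\sum_{i\in S}\bX_i$ and $v(S)=\sum_{i\in S}v_i$. Let
\[
\feas_q=\{S\subseteq[n]:\Pr[\bX(S)>C]\le q\},\qquad
\OPT=\max_{S\in\feas_p}v(S).
\]
A set $S\in\feas_{p+\epsilon}$ is an $(\epsilon,\epsilon)$ approximation if
$v(S)\ge(1-\epsilon)\OPT$, and an $(\epsilon,0)$ approximation if
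$v(S)\ge\OPT$.
\end{definition}

\begin{definition}
A random variable $\bX$ of finite variance is $(c,2,4)$ hypercontractive if
$\E[(\bX-\E\bX)^4]\le c^4\Var(\bX)^2$. We write $\mathcal D_c$ for the class of
non-negative random variables with this property.
\end{definition}

Hypercontractivity is unaffected by shifting and scaling. It forces $c\ge1$
unless $\bX$ is constant, so we assume $c\ge 1$, as well as $n\ge2$ and
$0<\epsilon<1$. As in~\cite{De}, an algorithm knows $c$ and the means and
variances of the sizes, and it can sample the sizes. We count samples and
arithmetic operations. Our algorithms succeed with probability at least
$1-2^{-n}$.

Our purpose is to give a short proof of the main result of~\cite{De}
(Theorem~7 there).

\begin{theorem}\label{thm:main}
For instances with sizes in $\mathcal D_c$, an $(\epsilon,\epsilon)$
approximation can be found in time
$n^{O(c^4\epsilon^{-2}\log(2/\epsilon))}=n^{\tilde O(c^4/\epsilon^2)}$.
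\end{theorem}

The whole proof is in Sections~\ref{sec:prob} and~\ref{sec:main}. It uses only
the inequalities of H\"older and Markov, together with Hoeffding's inequality
for estimating a probability from samples.

De derives Theorem~\ref{thm:main} from a pseudopolynomial algorithm that loses
no profit~\cite[Theorem~9]{De}. Our proof bypasses that statement. Since it is
of interest in itself, Appendix~\ref{app:exact} gives it a separate short
proof, which saves the logarithm in the exponent and allows sizes of either
sign, such as Gaussians.

\begin{theorem}\label{thm:exact}
For instances with real-valued $(c,2,4)$ hypercontractive sizes and profits in
$\{0,\dots,M\}$, an $(\epsilon,0)$ approximation can be found in time
$n^{O(c^4/\epsilon^2)}\cdot\mathsf{poly}(M)$.
\end{theorem}

The paper~\cite{De} also gives $(\epsilon,0)$ approximations for Bernoulli
sizes and for sizes with a common finite support. Those results are
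independent of Theorem~\ref{thm:main}, and we do not reprove them.

\subsection*{Prior work}

The approximability of the problem was first studied by Kleinberg, Rabani and
Tardos~\cite{KRT}. Goel and Indyk~\cite{GI} gave approximation schemes for
Poisson sizes and, with an enlarged knapsack, for exponential sizes. Gaussian
sizes were treated by Goyal and Ravi~\cite{GR} and later by Shabtai, Raz and
Shavitt~\cite{SRS}. Bhalgat, Goel and Khanna~\cite{BGK} and Li and
Yuan~\cite{LY} handle arbitrary distributions, but enlarge the capacity by a
factor $1+\epsilon$.

The closest work is De's proof of Theorem~\ref{thm:main}. He rounds the
profits, orders the optimal solution by variance, and separates two cases
according to its critical index. If the index is small, the Berry--Esseen
theorem replaces the items of low variance by a Gaussian. If it is large, a
small-ball estimate and the Kolmogorov--Rogozin inequality replace them by a
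constant. In each case a two-dimensional dynamic program finds substitutes for
these items. More recently, De, Khanna and White~\cite{DKW} kept the capacity
exact for arbitrary distributions, with overflow probability
$4\sqrt p+\epsilon$, and for scaled Bernoulli sizes, with overflow probability
$p+\epsilon$. They use anti-concentration, and they give up some profit to
repair a solution for an enlarged knapsack. (We quote~\cite{DKW} from memory
and have not examined its proofs.)

The ingredients of our proof are classical. The algorithm is a variant of
Sahni's~\cite{Sahni}, and the exchange argument is the one behind Dantzig's
rule for fractional knapsack~\cite{Dantzig}. The tail bound uses truncation in
the manner of Fuk and Nagaev~\cite{FN}. Using means as proxies for random sizes
is common in this area; see~\cite{GI,DGV}. What we add is the observation that
these ingredients suffice for Theorem~\ref{thm:main}.

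\subsection*{Overview of our techniques}

\textbf{Proof overview of Theorem~\ref{thm:main}:} Write
$\bX_i=v_i\rho_i\bZ_i$, where $\rho_i$ is the expected size per unit of profit
and $\bZ_i\ge0$ has mean one. Let $S$ be optimal, and scale the profits so that
$v(S)=1$. Guess the $K$ most profitable items of $S$. Add less profitable items
in increasing order of $\rho_i$ until the profit reaches $1-\epsilon$, say at
item $r$, and call the result $S'$. Items of $S'\setminus S$ have
$\rho_i\le\rho_r$, and items of $S\setminus S'$ have $\rho_i\ge\rho_r$. Hence,
for every outcome,
\[
\bX(S')-\bX(S)\le\rho_r\Big(\sum_{i\in S'\setminus S}v_i\bZ_i
-\sum_{i\in S\setminus S'}v_i\bZ_i\Big).
\]
The sizes may live on many different scales, which is why~\cite{De} needs the
critical index. On the right-hand side these scales have disappeared: the
weights are \emph{profits}, and each is at most $1/K$. The expression in
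parentheses has mean about $-\epsilon$ and variance $O(c^4/K)$. For
$K=\tilde O(c^4/\epsilon^2)$, it is therefore unlikely to be positive.

\section{Some basics of probability theory}\label{sec:prob}

For the proof of Theorem~\ref{thm:main}, fix
\[
\delta=\epsilon/2,\qquad L=\ln(2/\delta),\qquad
K=\lceil 32c^4L/\delta^2\rceil .
\]
In particular $1/K\le\delta$. We first note that, in $\mathcal D_c$, the mean
controls the variance.

\begin{fact}\label{fact:var}
If $\bZ\in\mathcal D_c$ and $\E\bZ=1$, then $\Var(\bZ)\le4c^4$.
\end{fact}

\begin{proof}
Since $\bZ\ge0$, we have $\E|\bZ-1|\le2$. By H\"older's inequality,
\[
\Var(\bZ)^3\le(\E|\bZ-1|)^2\cdot\E[(\bZ-1)^4]\le4c^4\Var(\bZ)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\bZ_1,\dots,\bZ_n\in\mathcal D_c$ be independent with mean one. If
$\max_i|a_i|\le1/K$ and $\sum_i|a_i|\le2$, then
\[
\Pr\Big[\sum_i a_i(\bZ_i-1)\ge\delta\Big]\le\delta .
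\]
\end{lemma}

\begin{proof}
Put $\bY_i=(2L/\delta)\,a_i(\bZ_i-1)$, so that the event in question is
$\sum_i\bY_i\ge2L$. By Fact~\ref{fact:var},
$\E\bY_i^2\le16c^4L^2a_i^2/\delta^2\le KLa_i^2/2\le L|a_i|/2$. Consequently,
\[
\sum_i\E\bY_i^2\le L,\qquad
\sum_i\E\bY_i^4\le c^4\sum_i(\E\bY_i^2)^2\le c^4\cdot\frac{L}{2K}\cdot L
\le\frac{L\delta^2}{64}\le\frac\delta2,
\]
where the last step uses $L\le2/\delta$. By Markov's inequality, the
probability that some $\bY_i$ exceeds $1$ is at most $\delta/2$. Next,
$e^y\,\one[y\le1]\le1+y+y^2$ for all real $y$. Since the $\bY_i$ are
independent and centered,
\[
\Pr\Big[\sum_i\bY_i\ge2L\text{ and all }\bY_i\le1\Big]
\le e^{-2L}\prod_i\E\big[e^{\bY_i}\one[\bY_i\le1]\big]
\le e^{-2L}\prod_i(1+\E\bY_i^2)\le e^{-L}=\frac\delta2 .
\]
Adding the two bounds proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

As in~\cite{De}, sampling reduces our task to producing a short list that
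contains a good set.

\begin{proposition}\label{prop:select}
Suppose that a given list of $N$ sets contains some
$S'\in\feas_{p+\epsilon/2}$. In time
$N\cdot\mathsf{poly}(n,\log N,1/\epsilon)$, and with probability at least
$1-2^{-n}$, we can find a set in $\feas_{p+\epsilon}$ of profit at least
$v(S')$.
\end{proposition}

\begin{proof}
Estimate the overflow probability of each set from
$\lceil8\epsilon^{-2}\ln(2^{n+1}N)\rceil$ samples. Return the most profitable
set whose estimate is at most $p+3\epsilon/4$. By Hoeffding's inequality and a
union bound, with probability at least $1-2^{-n}$ every estimate is accurate to
within $\epsilon/4$. In that case $S'$ passes the test, and every set that
passes is in $\feas_{p+\epsilon}$.
\end{proof}

An item of mean zero has size zero almost surely. We set such items aside and
add them to the output at the end. The algorithm is as follows.
\begin{enumerate}
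\item Let $\rho_i=\E[\bX_i]/v_i$, and number the items so that
$0<\rho_1\le\dots\le\rho_n$.
\item List the empty set and, for every $H\subseteq[n]$ with $1\le|H|\le K$ and
every $r\in\{0,\dots,n\}$, the set
\[
S_{H,r}=H\cup\Big\{i\in[n]:\ i\le r\text{ and }v_i\le\min_{j\in H}v_j\Big\}.
\]
\item Apply Proposition~\ref{prop:select} to this list.
\end{enumerate}
Its correctness rests on the next lemma, in which neither $C$ nor $p$ appears.

\begin{lemma}\label{lem:greedy}
For every $S\subseteq[n]$, the list contains a set $S'$ with
\[
v(S')\ge(1-\epsilon)\,v(S)\qquad\text{and}\qquad
\Pr[\bX(S')>\bX(S)]\le\delta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:greedy} to an optimal set $S$. Then
$v(S')\ge(1-\epsilon)\OPT$ and
\[
\Pr[\bX(S')>C]\le\Pr[\bX(S)>C]+\Pr[\bX(S')>\bX(S)]\le p+\epsilon/2 .
\]
So Step~3 returns an $(\epsilon,\epsilon)$ approximation. The list has at most
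$(n+1)^{K+1}$ entries, and the running time is $n^{O(K)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:greedy}}

If $|S|\le K$, then $S$ itself is on the list. Otherwise, scale the profits so
that $v(S)=1$; this does not change the list. Let $H$ consist of $K$ most
profitable items of $S$. Then $\min_{j\in H}v_j\le1/K$, and
\[
H=S_{H,0}\subseteq S_{H,1}\subseteq\dots\subseteq S_{H,n},\qquad
H\subseteq S\subseteq S_{H,n}.
\]
Let $r$ be the least index with $v(S_{H,r})\ge1-\epsilon$, and put
$S'=S_{H,r}$. If $r=0$, then $S'\subseteq S$, so $\bX(S')\le\bX(S)$ always.
Assume that $r\ge1$. Every item of $S_{H,n}\setminus H$ has profit at most
$1/K$, so the minimality of $r$ gives $v(S')\le1-\epsilon+1/K\le1-\delta$.

Define $a_i=v_i$ for $i\in S'\setminus S$, $a_i=-v_i$ for $i\in S\setminus S'$,
and $a_i=0$ otherwise. Both set differences lie in $S_{H,n}\setminus H$. Hence
\[
\max_i|a_i|\le\frac1K,\qquad
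\sum_i|a_i|\le v(S')+v(S)\le2,\qquad
\sum_ia_i=v(S')-v(S)\le-\delta .
\]
An item $i\in S_{H,n}\setminus H$ belongs to $S'$ exactly when $i\le r$. Thus
$a_i>0$ implies $\rho_i\le\rho_r$, and $a_i<0$ implies $\rho_i\ge\rho_r$. In
all cases $a_i\rho_i\le a_i\rho_r$. The variables $\bZ_i=\bX_i/\E[\bX_i]$ are
independent members of $\mathcal D_c$ with mean one, and
$\bX_i=v_i\rho_i\bZ_i$. Since $\bZ_i\ge0$,
\[
\bX(S')-\bX(S)=\sum_ia_i\rho_i\bZ_i\le\rho_r\sum_ia_i\bZ_i
\le\rho_r\Big(\sum_ia_i(\bZ_i-1)-\delta\Big).
\]
By Lemma~\ref{lem:tail}, the right-hand side is positive with probability at
most $\delta$. \qed

\appendix

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Nothing in this appendix is needed for Theorem~\ref{thm:main}. When no profit
may be lost, we return to the algorithmic idea of~\cite{De}: guess the items of
largest variance and choose the others by dynamic programming. We avoid the
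critical index by measuring the error of the normal approximation against
Lipschitz functions. That error is bounded whether the total variance of the
remaining items is large or small.

Throughout, the $\bX_i$ are independent, real-valued and $(c,2,4)$
hypercontractive, with means $\mu_i$ and variances $\sigma_i^2$. We write $\bG$
for a standard Gaussian.

\begin{theorem}[{Goldstein~\cite[Theorem~1.1 and (10)]{Goldstein}}]
Let $\bY$ be a finite sum of independent random variables $\bY_i$ with finite
third absolute moments. If $\bY$ has mean $m$ and variance $\sigma^2>0$, then
every $1$-Lipschitz function $u$ satisfies
\[
|\E u(\bY)-\E u(m+\sigma\bG)|\le\sigma^{-2}\sum_i\E|\bY_i-\E\bY_i|^3 .
\]
\end{theorem}

By Cauchy--Schwarz, $\E|\bX_i-\mu_i|^3\le c^2\sigma_i^3$. So if $\sigma_i\le1$
for all $i\in T$, and $\bX(T)$ has mean $m$ and variance $\sigma^2$, then
\begin{equation}\label{eq:clt}
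|\E u(\bX(T))-\E u(m+\sigma\bG)|\le c^2\operatorname{Lip}(u).
\end{equation}
This also holds, trivially, when $\sigma=0$. The Lipschitz function will come
from the following bound of Kolmogorov--Rogozin type. Its proof follows the
concentration inequality technique of Stein's method; see~\cite{CS}.

\begin{lemma}\label{lem:smooth}
Suppose that $|H|=k$ and $\sigma_i\ge1$ for all $i\in H$. Then
$\Pr[\bX(H)\in I]\le6c^2/\sqrt k$ for every interval $I$ of length $c^2$.
\end{lemma}

\begin{proof}
Let $g(y)=|y|\min(|y|,c^2)$. Fix $i\in H$ and $x\in\mathbb R$. Put
$\bY=x-\bX_i$ and $s=(\E\bY^2)^{1/2}\ge\sigma_i\ge1$. We have
$(\E\bY^4)^{1/4}\le|x-\mu_i|+c\sigma_i\le\sqrt2\,cs$, so $\E|\bY|^3\le2c^2s^3$
by Cauchy--Schwarz. For $t\ge0$,
\[
s\min(t,c^2)\ge\min(t,c^2s)\ge t-\frac{t^2}{4c^2s}.
\]
Therefore
\begin{equation}\label{eq:spread}
\E g(x-\bX_i)\ge\frac1s\Big(s^2-\frac{2c^2s^3}{4c^2s}\Big)
=\frac s2\ge\frac{\sigma_i}2 .
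\end{equation}

Let $\bW=\bX(H)$, let $w_0$ be the midpoint of $I$, and let $f(w)$ be $w-w_0$
clipped to $[-3c^2/2,3c^2/2]$. Take an independent copy $\bX_i'$ of $\bX_i$,
and put $\Delta=\bX_i-\bX_i'$. The function $f$ is non-decreasing and has slope
one within distance $c^2$ of $I$. Hence
\[
\Delta\cdot\big(f(\bW)-f(\bW-\Delta)\big)\ge\one[\bW\in I]\cdot g(\Delta).
\]
By the symmetry between $\bX_i$ and $\bX_i'$, the left side has expectation
$2\E[(\bX_i-\mu_i)f(\bW)]$. Averaging first over $\bX_i'$ and
using~\eqref{eq:spread}, the right side has expectation at least
$\Pr[\bW\in I]\,\sigma_i/2$. Divide by $2\sigma_i$ and sum over $i\in H$:
\[
\frac k4\Pr[\bW\in I]
\le\E\Big[f(\bW)\sum_{i\in H}\frac{\bX_i-\mu_i}{\sigma_i}\Big]
\le\frac{3c^2}2\sqrt k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $k=\lceil(48c^2/\epsilon)^2\rceil$ and $\eta=6c^2/\sqrt k\le\epsilon/8$.
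List all sets of at most $k$ items. Then do the following for every set $H$ of
exactly $k$ items.
\begin{enumerate}
\item Let $\tau=\min_{j\in H}\sigma_j^2$ and
$\Gamma=\{i\notin H:\sigma_i^2\le\tau\}$. For $i\in\Gamma$, let
$b_i=\lfloor n\sigma_i^2/\tau\rfloor$, or $b_i=0$ if $\tau=0$. Write
$b(T)=\sum_{i\in T}b_i$.
\item For each value of the pair $(v(T'),b(T'))$ attained by a set
$T'\subseteq\Gamma$, find such a set of least expected size, and list
$H\cup T'$.
\end{enumerate}
For Step~2, process the items of $\Gamma$ one at a time, keeping the best set
so far for each of the at most $(nM+1)(n^2+1)$ pairs. The list is thus built in
time $n^{O(k)}\mathsf{poly}(M)$. By Proposition~\ref{prop:select}, it suffices
to show that it contains a member of $\feas_{p+\epsilon/2}$ of profit $\OPT$.

Let $S$ be optimal. We may assume that $|S|>k$. Let $H$ consist of $k$ items of
$S$ of largest variance, and let $T=S\setminus H\subseteq\Gamma$. Let $T'$ be
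the set found for the pair $(v(T),b(T))$, so that $v(H\cup T')=\OPT$. Write
$m,m'$ for the means of $\bX(T),\bX(T')$, and $\sigma,\sigma'$ for their
standard deviations. By construction $m'\le m$. If $\tau=0$, both sums are
constant and we are done.

Otherwise, scale the sizes and the capacity so that $\tau=1$. Both $\sigma^2$
and $(\sigma')^2$ lie in $[b(T)/n,\,b(T)/n+1]$, so $|\sigma-\sigma'|\le1$. Let
$\bU$ be uniform on $[0,c^2]$ and independent of the sizes, and put
\[
u(x)=\Pr[\bX(H)+\bU+x>C].
\]
By Lemma~\ref{lem:smooth}, the density of $\bX(H)+\bU$ is at most $\eta/c^2$.
So the non-decreasing function $u$ is $(\eta/c^2)$-Lipschitz. The same lemma
gives $0\le u(x)-\Pr[\bX(H)+x>C]\le\eta$. Since $T$ and $T'$ are disjoint from
$H$, two applications of~\eqref{eq:clt} yield
\begin{align*}
\Pr[\bX(H\cup T')>C]&\le\E u(\bX(T'))\le\E u(m'+\sigma'\bG)+\eta
\le\E u(m+\sigma\bG)+2\eta\\
&\le\E u(\bX(T))+3\eta\le\Pr[\bX(S)>C]+4\eta\le p+\epsilon/2 .\qedhere
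\end{align*}
\end{proof}

\end{document}
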